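# A SMOOTHED POLYNOMIAL ALGORITHM FOR LOCAL CONCAVE QUADRATIC MINIMIZATION OVER 0/1 POLYTOPES AND FOR LOCAL SEARCH WITH LINEAR COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pivoting methods for concave quadratic programming are finite, but may take exponentially many steps. We show that any pivot rule yields a smoothed polynomial algorithm when it is run along a random sequence of linear terms that ends at the given one. We assume that the objective is concave along the edges of a polytope, that the edges are not shorter than an inverse polynomial, and that the variables and the objective have polynomially bounded ranges. If the linear term alone receives Gaussian noise of inverse polynomial size, an exact strict local minimizer is found in expected polynomial time, in the real-number model.

The same theorem gives exact local optima for local search problems whose cost is a perturbed linear function of polynomially bounded integer variables and whose neighbourhoods are fixed and efficiently searchable. This includes local max-cut on arbitrary graphs. For independent perturbations with bounded densities, known or unimodal, we prove polynomial bounds that hold with high probability.

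## 1. Introduction

We consider the quadratic program

$$\text{Minimize } f(x)=\tfrac12x^TGx+g^Tx\quad\text{subject to}\quad A^Tx\ge b, \tag{1.1}$$

with $n$ variables, $m$ constraints and a symmetric matrix $G$. The feasible set $X$ is assumed nonempty and bounded. We call $f$ *edge-concave* if $d^TGd\le0$ for every edge direction $d$ of $X$. Concave objectives have this property. So do many indefinite ones, such as bilinear objectives on a product of polytopes and objectives with $G_{ii}\le0$ for all $i$ on a box.

The method of Dantzig [8] and Wolfe [25] treats convex problems. Hashim [13] extended it to arbitrary $G$, assuming boundedness and non-degeneracy, and pointed out that it solves concave problems by moving between vertices. He gave no bound on the work, and the worst case is now known to be bad. Finding a local minimizer of (1.1) is NP-hard [1]. Finding a Kuhn-Tucker point is CLS-complete [11], even with two negative eigenvalues [15]. On concave problems every pivot rule can need exponentially many steps [3]. On the unit cube with $G_{ii}=0$, finding a vertex that is a Kuhn-Tucker point contains local max-cut, which is PLS-complete [22].

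For linear programming, Spielman and Teng [23] answered such examples by *smoothed analysis*, in which arbitrary data receive a small random perturbation. Kelner and Nikolova [14] obtained smoothed polynomial bounds for quasi-concave objectives of fixed rank over integral polytopes of polynomial width. Beier and Vöcking [4] showed that pseudo-polynomial algorithms for binary *global* optimization can be made smoothed polynomial, and Röglin and Teng [20] obtained bounds in expectation. Their proofs use the fact that a global optimum is unlikely to be nearly tied with another solution. Approximate *local* optima are easy to compute [19], but a search can be steered towards near ties, so the same proofs do not apply.

Work on local optima has instead bounded the length of all improving sequences. For local max-cut this gives a quasi-polynomial bound [10], improved to $\nu^{O(\sqrt{\log\nu})}$ for graphs with $\nu$ vertices [7], and a polynomial bound for complete graphs [2]. Games and other problems are treated under structural restrictions in [5] and [12]. This approach has a limit: when three vertices may be moved at once, superpolynomial improving sequences survive the perturbation [17]. We know of no earlier smoothed polynomial algorithm for local max-cut on arbitrary graphs, or for local concave minimization of unrestricted rank over general 0/1 polytopes.

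We give one algorithm for all these problems. For an edge-concave program over a 0/1 polytope, with objective coefficients in $[-1,1]$ and Gaussian noise of standard deviation $\sigma$ added to $g$ only, its expected running time is polynomial in the size of the problem and $1/\sigma$. Other polytopes are allowed at a cost polynomial in their width and in the reciprocal of their shortest edge. The algorithm changes the linear term as it runs, so our bounds do not apply to unmodified pivoting or to the FLIP method for max-cut.

The idea is to let the linear term follow a stationary random walk. Whenever a pivot is available, delaying it by one step and then keeping the better of the two vertices gains, on average, an amount proportional to the step length. Keeping the walk confined costs only the square of the step length. Hence at most times no pivot is available. By generating the walk backwards from $g$, we make the given problem occur at such a typical time.

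The result can be read as a local form of the isolation lemma [18], [4]. Related ideas are the rarity of leader changes under random-walk perturbations [9] and the use of random homotopies for polynomial equations [6].

Section 2 puts pivoting and local search in a common form. Section 3 describes the method and proves the probability estimates. Section 4 gives the algorithm with polynomial expected time and its applications.

## 2. Preliminaries

A *search system* has a finite set $S$ of solutions, a map $x:S\to\mathbb R^n$, a function $H:S\to\mathbb R$ and a number $\delta>0$. The cost of $s$ under the linear term $w$ is

$$c_w(s)=H(s)+w^Tx(s). \tag{2.1}$$

Each $s$ has a set $C(s)\subseteq\mathbb R^n$, and we say that $s$ *solves* $w$ if $w\in C(s)$. A *call* at $(s,w)$ reports whether $s$ solves $w$. If it does not, the call returns a solution $s'$ with

$$c_w(s')\le c_w(s),\qquad \|x(s')-x(s)\|_\infty\ge\delta. \tag{2.2}$$

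The choice of $s'$ is the pivot rule. The rule and the sets $C(s)$ need only be measurable. The system is *convex* if every $C(s)$ is convex. Our task is to solve a given random vector $g$, starting from a solution $s_0$ that is fixed independently of $g$.

Let $R_i$ be the difference between the largest and smallest values of $x_i(s)$, and fix $R\ge\max\{\delta,\sum_iR_i\}$. Put $\operatorname{osc}(w)=\max_Sc_w-\min_Sc_w$. With $\|\cdot\|$ denoting the Euclidean norm,

$$\|x(s)-x(s')\|\le R,\qquad |\operatorname{osc}(w)-\operatorname{osc}(w')|\le R\|w-w'\|_\infty. \tag{2.3}$$

Time is measured in operations on real numbers, including square roots and the drawing of uniform and normal variables.

For (1.1), let $S$ be the set of vertices of $X$, let $H(x)=\frac12x^TGx$, and put

$$C(x)=\{w:(Gx+w)^Td>0\text{ for every edge }[x,x+d]\text{ of }X\}. \tag{2.4}$$

If $w\notin C(x)$, a call returns $x+d$ for any edge that violates (2.4).

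**Lemma 2.1.** *Suppose that $f$ is edge-concave and that every edge of $X$ has length at least $\delta$ in the maximum norm. Then this is a convex search system with $|S|\le2^m$, and a vertex that solves $g$ is a strict local minimizer of (1.1).*

*Proof:* The sets (2.4) are convex, and a vertex is determined by its active constraints. For a violating edge,

$$c_w(x+d)-c_w(x)=(Gx+w)^Td+\tfrac12d^TGd\le0,$$

which gives (2.2). The finitely many edges at $x$ generate its cone of feasible directions. So if $x$ solves $g$, there is $\kappa>0$ with $(Gx+g)^T(x'-x)\ge\kappa\|x'-x\|$ for all $x'\in X$. Near $x$ this term dominates the quadratic one. ∎

At a non-degenerate vertex, (2.4) says that all Lagrange multipliers are positive. A call releases any constraint whose multiplier is not positive and follows the resulting edge. For a negative multiplier this is the passage from one complementary tableau to the next in [13].

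At a degenerate vertex, let $a_i$ be the active columns of $A$. A call finds an optimal vertex of the linear program

$$\min\Big\{(Gx+w)^Td:\ a_i^Td\ge0\text{ for all active }i,\ \sum_{i\text{ active}}a_i^Td=1\Big\},$$

whose vertices are the edge directions at $x$. For rational $A$ this takes time polynomial in the encoding length of $A$ [24].

A convex block of unperturbed variables may be added. Let the objective be

$$F(x,y)=f(x)+x^TBy+q(y),\qquad (x,y)\in X\times Y, \tag{2.5}$$

where $B$ is rational, $q$ is a rational convex quadratic and $Y$ is any nonempty rational polytope. Fix a minimizer $y(x)$ for each vertex $x$. For rational $x$ it can be computed in polynomial time [16]. Add $x^TBy(x)+q(y(x))$ to $H(x)$, and replace $Gx$ by $Gx+By(x)$ in (2.4). Then (2.2) still holds, because neither the edge step with $y$ fixed nor the new minimization over $y$ raises the cost. If $x$ solves $g$, the strict inequalities in (2.4) persist for $y$ near $y(x)$. Hence $F(x',y)\ge F(x,y)\ge F(x,y(x))$ near $(x,y(x))$, and this point is a local minimizer.

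We close the section by showing that, when only $g$ is perturbed, one cannot hope to bound all improving sequences. By [22] there are multilinear quadratics on $\{0,1\}^k$ with integer coefficients of absolute value at most $2^L$, where $L$ is polynomial in $k$, that have superpolynomially long sequences of strictly improving flips. Multiply one by $2^{-L}$, introduce binary variables $y_{ij}$, and add

$$\sum_ix_i\Big(1-\sum_{j=0}^{L+1}2^{-j}y_{ij}\Big).$$

Any perturbation of the coefficient of $x_i$ by at most $1$ is cancelled, to within $2^{-L-1}$, by a suitable choice of the $y_{ij}$. With these held fixed, the long sequence is still improving.

## 3. The Method

Let $w_0,w_1,\dots$ be a sequence of linear terms. Step $t$ begins with a call at $(s_t,w_t)$. If $s_t$ solves $w_t$, the step is *idle* and we put $s_t'=s_t$. Otherwise the step is *busy*, and $s_t'$ is the solution returned. We then let

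$$s_{t+1}=\text{the one of }s_t,\ s_t'\text{ with the smaller cost under }w_{t+1}, \tag{3.1}$$

keeping $s_t$ in case of a tie. Thus a pivot is proposed under one linear term and judged under the next.

Write

$$\Phi_t=c_{w_t}(s_t)-c_{w_t}(s_0),\qquad \Delta_t=w_{t+1}-w_t,$$

$$d_t=x(s_t')-x(s_t),\qquad v_t=\tfrac12\big(x(s_t)+x(s_t')\big)-x(s_0).$$

By (2.2) and (3.1), $\Phi_{t+1}-\Phi_t$ is at most the smaller of $\Delta_t^T(x(s_t)-x(s_0))$ and $\Delta_t^T(x(s_t')-x(s_0))$. The smaller of two numbers is their mean minus half their distance, so

$$\Phi_{t+1}\le\Phi_t+\Delta_t^Tv_t-\tfrac12|\Delta_t^Td_t|. \tag{3.2}$$

Here $\Phi_0=0$, $|\Phi_t|\le\operatorname{osc}(w_t)$ and $|(v_t)_i|\le R_i$. Both $d_t$ and $v_t$ are determined by the history $w_0,\dots,w_t$, which we denote by $\mathcal F_t$.

We first use a finite walk. For each coordinate $i$ take a list $\ell_{i1}<\dots<\ell_{iK}$, with $K\ge2$, whose consecutive terms differ by at least $h>0$. The coordinates move independently. A move between $\ell_{ij}$ and $\ell_{i,j+1}$, in either direction, has probability

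$$\frac{h}{2(\ell_{i,j+1}-\ell_{ij})}, \tag{3.3}$$

and with the remaining probability the coordinate stays where it is.

Given $g$ in the product of the lists and a positive integer $N$, draw $T$ uniformly from $\{0,\dots,N-1\}$. Run the walk for $T$ steps from $g$, and number its points in reverse order, so that $w_T=g$. Apply (3.1) and return $s_T$. With a final check, this takes at most $N$ calls.

**Theorem 3.1.** *If $g$ is uniformly distributed on the product of the lists, then for every search system*

$$\Pr(s_T\text{ does not solve }g)\le\frac{4\,\mathbb E\operatorname{osc}(g)}{Nh\delta}+\frac{4R}{K\delta}. \tag{3.4}$$

We postpone the proof and first draw the consequence for continuous perturbations.

**Theorem 3.2.** *Let the components of $g$ be independent, with densities bounded by $\phi$. Let $W>0$ be an upper bound on $\mathbb E\operatorname{osc}(g)$, and let $0<\varepsilon<1$. Given $\phi,W,R$ and $\delta$, the method solves $g$ with probability at least $1-\varepsilon$ in either of the following cases.*

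*(i) The distribution functions and their inverses can be evaluated. The number of calls is $O\big(1+\phi RW/(\delta^2\varepsilon^2)\big)$.*

*(ii) The densities are unknown but unimodal. The number of calls is $O\big(n\phi RW/(\delta^2\varepsilon^3)+R^2/(\delta^2\varepsilon^2)\big)$.*

*Proof:* In case (i), put

$$K=\lceil8R/(\varepsilon\delta)\rceil,\qquad h=1/(\phi K),\qquad N=\lceil8W/(\varepsilon h\delta)\rceil.$$

Let $F_i$ be the distribution function of $g_i$. Write $KF_i(g_i)=k_i-1+u_i$, with $k_i$ an integer and $0\le u_i<1$. Then $k$ is uniform on $\{1,\dots,K\}^n$ and independent of $u$. Take

$$\ell_{ij}=F_i^{-1}\big((j-1+u_i)/K\big).$$

Almost surely $g_i=\ell_{ik_i}$. The gaps are at least $h$ because $F_i$ has Lipschitz constant $\phi$. Apply Theorem 3.1 conditionally on $u$ and average.

In case (ii), put

$$K=\lceil12R/(\varepsilon\delta)\rceil,\qquad h=\varepsilon/(3n\phi K),\qquad N=\lceil12(W+RhK)/(\varepsilon h\delta)\rceil.$$

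Draw $k$ uniformly from $\{1,\dots,K\}^n$, and set $u=g-hk$ and $\ell_{ij}=u_i+jh$.

Compare this with the experiment in which $u$ has the law of $g$, is independent of $k$, and the vector to be solved is $u+hk$. There, (2.3) and Theorem 3.1 bound the failure probability by $2\varepsilon/3$. A unimodal density bounded by $\phi$ has variation at most $2\phi$, so shifting it by $a$ changes probabilities by at most $\phi|a|$. The two laws of $(u,k)$ are therefore within total variation distance $n\phi hK=\varepsilon/3$. ∎

*Proof of Theorem 3.1:* The transition matrix is symmetric, so the uniform law is stationary and the walk is reversible. Given $T$, the sequence $w_0,\dots,w_T$ therefore has the law of an initial segment of a stationary walk run forwards. Let $p_t$ be the probability that step $t$ is busy along such a walk. The left side of (3.4) equals $N^{-1}\sum_{t<N}p_t$.

By (3.3), the conditional mean of $(\Delta_t)_i$ given $\mathcal F_t$ is zero inside the list and $\pm h/2$ at its ends. The coordinate is at an end with probability $2/K$. Hence

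$$\mathbb E\,\Delta_t^Tv_t\le hR/K. \tag{3.5}$$

Suppose step $t$ is busy, and choose $i$ with $|(d_t)_i|\ge\delta$. Given $\mathcal F_t$, the increment $(\Delta_t)_i$ has zero as a median, and its mean absolute value is at least $h/2$. A median minimizes the mean absolute deviation, so

$$\mathbb E\big(|(\Delta_t)_i-a|\ \big|\ \mathcal F_t\big)\ge h/2\qquad\text{for every real }a.$$

The other increments are independent of this one. Conditioning on them gives

$$\mathbb E\big(|\Delta_t^Td_t|\ \big|\ \mathcal F_t\big)\ge h\delta/2. \tag{3.6}$$

Now sum (3.2) over $t<N$ and use (3.5) and (3.6):

$$-\mathbb E\operatorname{osc}(g)\le\mathbb E\Phi_N\le\frac{NhR}{K}-\frac{h\delta}{4}\sum_{t<N}p_t.$$

This is (3.4). ∎

Theorem 3.2 does not bound the expected time to success. For that, a failure probability of order $\varepsilon$ should cost only about $1/\varepsilon$ calls. We achieve this for convex systems and Gaussian noise by passing over long idle stretches.

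For the rest of the section let $\bar g\in\mathbb R^n$ and $\sigma>0$ be fixed. Let $M$ be a power of two with

$$M\ge\max\Big\{M_0,\ n,\ \log_2|S|,\ \frac R\delta,\ \frac{\operatorname{osc}(\bar g)}{\sigma\delta}\Big\}, \tag{3.7}$$

where $M_0$ is a sufficiently large absolute constant. By Gaussian concentration, a standard normal vector $z\in\mathbb R^n$ satisfies

$$\Pr(\|z\|>M)\le e^{-(M-\sqrt n)^2/2}\le e^{-M^2/4}. \tag{3.8}$$

For an integer $j$ with $1\le j\le M$, put

$$\varepsilon=2^{-j},\quad \eta=\frac{\sigma}{M^2},\quad \theta=\frac{\varepsilon}{M^3},\quad \rho=\sqrt{1-\theta^2},\quad N=\frac{M^8}{\varepsilon^2}=\frac{M^2}{\theta^2}. \tag{3.9}$$

Fix a centre $o$ with $\|o-\bar g\|\le2M\sigma$, and run (3.1) along the stationary walk

$$w_t=o+\eta z_t,\qquad z_{t+1}=\rho z_t+\theta\xi_t, \tag{3.10}$$

where $z_0,\xi_0,\xi_1,\dots$ are independent standard normal vectors. We shall use $1-\rho^l\le l\theta^2$ for integers $l\ge0$.

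**Theorem 3.3.** *If $\|z_t\|\le M$, the conditional expectation, given $\mathcal F_t$, of the number of busy steps in $[t,t+2N)$ is at most $24M^7/\varepsilon$. A step chosen independently and uniformly from $[0,N)$ is busy with probability at most $\varepsilon$.*

*Proof:* Take all expectations conditionally on $\mathcal F_t$. For $u\ge t$, the number $\mathbb E\|z_u\|^2$ is a convex combination of $\|z_t\|^2$ and $n$. Thus $\mathbb E\|z_u\|\le M$. By (2.3) and (3.7),

$$\mathbb E|\Phi_u|\le\operatorname{osc}(\bar g)+2M\sigma R+M\eta R\le(M+2M^2+1)\sigma\delta\le3M^4\eta\delta.$$

Given $\mathcal F_u$, the mean of $\Delta_u$ is $-(1-\rho)\eta z_u$. The terms $\Delta_u^Tv_u$ of $2N$ steps therefore have total expectation at most

$$2N\theta^2\eta MR\le2M^4\eta\delta.$$

At a busy step, $\Delta_u^Td_u$ is conditionally normal with standard deviation at least $\eta\theta\delta$. Whatever its mean, half its mean absolute value is at least $\eta\theta\delta/\sqrt{2\pi}\ge\eta\theta\delta/3$. Summing (3.2) bounds the expected number of busy steps by

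$$3(6M^4+2M^4)/\theta=24M^7/\varepsilon.$$

Taking $t=0$, a uniform step of $[0,N)$ is busy with probability at most $e^{-M^2/4}+24\varepsilon/M\le\varepsilon$. ∎

A *block* is an interval of steps $[t,t+L)\subseteq[0,N)$ in which $L\le\varepsilon^{-2}$ is a power of two and $t$ is a multiple of $L$. We call the block *critical* if at least one of the $2n$ points

$$w_t\pm r_Le_i,\qquad r_L=\eta\theta M^2\sqrt L, \tag{3.11}$$

lies outside $C(s_t)$. Here $e_1,\dots,e_n$ are the unit vectors.

**Theorem 3.4.** *Suppose the system is convex. With probability at least $1-2\varepsilon$, every step of every non-critical block is idle and the number of critical blocks is $O(M^{13}/\varepsilon)$.*

*Proof:* The vector $z_{t+l}-z_t$ is centred normal with covariance $2(1-\rho^l)I$, and $2(1-\rho^l)\le2l\theta^2$. By (3.8), the inequalities

$$\|z_t\|\le M,\qquad \|z_{t+l}-z_t\|\le2M\theta\sqrt l\qquad(0\le t\le t+l<N) \tag{3.12}$$

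all hold except with probability at most $(N+N^2)e^{-M^2/4}$. This is at most $\varepsilon$, since $N\le M^84^M$.

For a non-critical block, $C(s_t)$ contains the convex hull of the points (3.11). This hull contains the ball about $w_t$ of radius $r_L/\sqrt n\ge2M\eta\theta\sqrt L$. Under (3.12) the walk stays in that ball throughout the block, so all steps of the block are idle.

We next show that a critical block is likely to be followed by a busy step. Let $[t,t+L)$ be critical, with $\|z_t\|\le M$, and put $l=M^4L$. Then

$$r_L=\eta\theta\sqrt l,\qquad l\theta^2\le M^{-2},\qquad l\le N.$$

Some point at distance $r_L$ from $w_t$ is outside the convex set $C(s_t)$. By separation there is a unit vector $a$ such that no $w$ with $a^T(w-w_t)>r_L$ belongs to $C(s_t)$. Given $\mathcal F_t$, the variable $a^T(z_{t+l}-z_t)$ is normal. Its mean is at least $-l\theta^2M\ge-\theta\sqrt l$, and its variance is $1-(1-\theta^2)^l\ge l\theta^2/2$. It therefore exceeds $\theta\sqrt l$ with at least the probability that a standard normal variable exceeds $2\sqrt2$, which is more than $1/500$.

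When this happens, $w_{t+l}\notin C(s_t)$. Then some step in $[t,t+l]$ is busy, since idle steps do not change the solution.

Let $Y_t$ be the number of critical blocks starting at $t$ if $\|z_t\|\le M$, and let $Y_t=0$ otherwise. There are $2j+1\le3M$ block lengths. For each length, a given step lies in at most $M^4+1\le2M^4$ of the windows $[t,t+l]$. All windows lie in $[0,2N)$. By Theorem 3.3, whenever $\|z_\tau\|\le M$,

$$\mathbb E\Big(\sum_{t\ge\tau}Y_t\ \Big|\ \mathcal F_\tau\Big)\le500\cdot3M\cdot2M^4\cdot\frac{24M^7}{\varepsilon}=:Q. \tag{3.13}$$

The same bound holds at any stopping time $\tau$. To see this, wait until the first $t\ge\tau$ with $\|z_t\|\le M$, and note that the earlier terms vanish.

Finally we use a standard restart argument. Cut the sequence $(Y_t)$ each time the sum since the previous cut exceeds $2Q$. By (3.13) and Markov's inequality, each further cut occurs with conditional probability at most $1/2$. Since $Y_t\le Q$, every piece has sum at most $3Q$. Hence

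$$\Pr\Big(\sum_tY_t>3jQ\Big)\le2^{-j}=\varepsilon.$$

Under (3.12), the sum counts all critical blocks, and $3jQ=O(M^{13}/\varepsilon)$. ∎

## 4. The Algorithm

Let $g$ be normal with mean $\bar g$ and covariance $\sigma^2I$. The algorithm is given $g$, $\sigma$, $s_0$ and a number $M$ as in (3.7). It is not given $\bar g$. It works in stages $j=1,\dots,M$, each with fresh random choices and the parameters (3.9). **Part 1** explains how a stage generates its walk, and **Part 2** how it follows it.

**Part 1:** Draw $T$ uniformly from $\{0,\dots,N-1\}$. Draw a standard normal vector $z_T$ and put $o=g-\eta z_T$, so that $w_T=g$.

The other points of (3.10) are generated only when needed. The sequence $(z_t)$ is a Gaussian Markov chain with $\operatorname{Cov}(z_t,z_u)=\rho^{|t-u|}I$. A new point is drawn from its normal law conditional on the nearest points already generated on each side. With repeated squaring for the powers of $\rho$, this takes time polynomial in $M$. The outcome has the same law as if the whole walk had been drawn in advance.

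**Part 2:** Divide $[0,N)$ into $M^8$ blocks of length $\varepsilon^{-2}$ and treat them from left to right. Test each block by calls at the points (3.11), using the current solution. A block that passes the test is skipped. A block that fails is halved, unless it has length one, in which case step (3.1) is made. The stage ends on reaching $T$.

In outline, the algorithm is as follows.

(a) Set $j=1$.

(b) Draw $T$ and $z_T$, and set $o=g-\eta z_T$ and $s=s_0$. List the $M^8$ longest blocks in order.

(c) Remove the first block $[t,t+L)$ from the list, and test whether $s$ solves all the points (3.11).

(d) If the test fails and $L>1$, put the two halves, in order, at the front of the list and go to (c).

(e) If the block contains $T$, go to (f). Otherwise, update $s$ by (3.1) if the test failed, and go to (c).

(f) If $s$ solves $g$, stop. Otherwise the stage has *failed*. A stage is also abandoned as failed when it has used $M^{15}2^j$ calls.

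(g) After a failure with $j<M$, increase $j$ by one and go to (b). After a failure with $j=M$, start from $s_0$ and follow calls at $g$ until a solution solves $g$.

**Theorem 4.1.** *For every convex search system, every pivot rule and every $\bar g$ satisfying (3.7), the algorithm almost surely returns a solution that solves $g$. The expected number of calls is $O(M^{16})$. Each call is accompanied by at most two cost evaluations and a number of other operations polynomial in $M$.*

*Proof:* We show that stage $j$ fails with probability at most $12\varepsilon$.

Consider first an auxiliary experiment. Draw $o$ from the normal density $\mu'$ with mean $\bar g$ and covariance $(1+1/n)\sigma^2I$. Independently draw the stationary walk $(z_t)$ and the time $T$, and *define* $g=w_T$. By (3.8), $\|o-\bar g\|\le2M\sigma$ except with probability at most $\varepsilon$. Given such an $o$, Theorems 3.3 and 3.4 apply.

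On the event of Theorem 3.4, the stage skips only idle steps, so it computes $s_T$. It tests at most $M^8$ blocks plus two for each critical block. It therefore makes $O(M^{14}/\varepsilon)$ calls, which is below the limit in (f) because $M\ge M_0$. By Theorem 3.3, $s_T$ solves $g$ except with probability at most $\varepsilon$. The failure probability in the auxiliary experiment is thus at most $4\varepsilon$.

Let $\mu$ be the true density of $g$, and let $\gamma$ be the centred normal density with covariance $\eta^2I$. The pair $(g,o)$ has density $\mu(g)\gamma(g-o)$ in the true experiment and $\mu'(o)\gamma(g-o)$ in the auxiliary one. Given $(g,o)$, all remaining choices have the same law in both. From

$$\|o-\bar g\|^2\le(1+1/n)\|g-\bar g\|^2+(1+n)\|g-o\|^2$$

we obtain

$$\frac{\mu(g)}{\mu'(o)}\le(1+1/n)^{n/2}\exp\Big(\frac{n\|g-o\|^2}{2\sigma^2}\Big).$$

If $\|z_T\|\le M$, then $\|g-o\|\le\sigma/M$ and this ratio is at most $e$. The true failure probability is therefore at most $4e\varepsilon+e^{-M^2/4}\le12\varepsilon$.

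Stage $j\ge2$ is needed only if stage $j-1$ fails, which has probability at most $24\cdot2^{-j}$. It uses at most $M^{15}2^j$ calls. The stages together use $O(M^{16})$ calls in expectation.

Almost surely, solutions with different vectors $x(s)$ have different costs under $g$. By (2.2), the final procedure in (g) then strictly decreases the cost, and it ends within $|S|\le2^M$ calls. It is needed with probability at most $12\cdot2^{-M}$. ∎

Lemma 2.1 now gives the result for quadratic programming.

**Corollary 4.2.** *In (1.1), let $A$ and $b$ be rational, let $f$ be edge-concave, and let every edge of the polytope $X$ have length at least $\delta$ in the maximum norm. Let $g$ be normal with mean $\bar g$ and covariance $\sigma^2I$. Given $\sigma$ and upper bounds on $R/\delta$ and $\operatorname{osc}(\bar g)/(\sigma\delta)$, a vertex that is a strict local minimizer can be found in expected time polynomial in these bounds and the encoding length of $(A,b)$.*

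For a 0/1 polytope, with the entries of $G$ and $\bar g$ in $[-1,1]$, we may take $\delta=1$ and $R=n$, and $\operatorname{osc}(\bar g)\le n^2+2n$. Integral polytopes of polynomial width are covered in the same way. The corollary also gives a local minimizer, not necessarily strict, of (2.5), with the size of the added data included in the bound.

**Corollary 4.3.** *Consider a local search problem with solutions of polynomial length, a known starting solution, and cost $w^Tx(s)$, where $x(s)\in\{-U,\dots,U\}^n$ is computable in polynomial time. Suppose that the neighbourhoods do not depend on $w$, and that for every real $w$ one can in polynomial time find a strictly better neighbour or report that none exists. If $g$ is normal with mean $\bar g\in[-1,1]^n$ and covariance $\sigma^2I$, with $\sigma$ known, then an exact local optimum for $g$ can be found in expected time polynomial in the size of the instance, $U$ and $1/\sigma$.*

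*Proof:* Take $H=0$, and let $C(s)$ be the set of $w$ for which $s$ is locally optimal. This set is an intersection of half-spaces. A strictly better neighbour has a different integer vector, so $\delta=1$. We may take $R=2nU$, and then $\operatorname{osc}(\bar g)\le R$. Apply Theorem 4.1. ∎

The following are instances with $U=1$.

- **Local max-cut on any graph**, with any fixed number of vertices moved at once. Here $-x(s)$ is the indicator of the cut edges. For a graph with $E$ edges and independent weights in $[-1,1]$ having known densities bounded by $\phi$, Theorem 3.2(i) needs only $O(\phi E^2/\varepsilon^2)$ calls.
- **Tours that are $k$-optimal** in the travelling salesman problem, for fixed $k$, with independently perturbed edge lengths.
- **Pure Nash equilibria of network coordination games** on any graph, with each entry of each common payoff matrix perturbed.
- **Pure Nash equilibria of congestion games** with explicitly listed strategies, with the cost of each resource at each load perturbed. Rosenthal's potential [21] is linear in these costs, with 0/1 coefficients.

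Theorem 3.2 does not use convexity. It therefore also covers improvement procedures whose neighbourhoods depend on the weights, such as those of Kernighan-Lin type.

No attempt has been made to reduce the exponent in Theorem 4.1. The dependence on $1/\sigma$ cannot be made polylogarithmic unless every PLS problem has a randomized polynomial algorithm in our model, since exponentially small noise preserves, with high probability, all strict improvements of a given max-cut instance. We have not proved polynomial bounds for unknown densities that are merely bounded, for polytopes with very short edges, or for an arbitrary indefinite $G$. In the last two cases a pivot may move the point very little, and the gain in (3.2) need no longer exceed the cost of confining the walk.
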